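# Limits to Consistent Approximations of Disjunctive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A difficult feasible set is often replaced by a sequence of smooth nonlinear programs, built without reference to the objective function, each of which is solved until a first-order test is passed. We study what such a scheme can guarantee, allowing arbitrary smooth penalties, barriers, constraints, and auxiliary variables, as well as arbitrarily small positive tolerances. For a finite union of closed convex sets, a scheme whose limits are Mordukhovich stationary for every continuously differentiable objective exists if and only if the set is a union of finitely many closed convex pieces whose normal cones make up exactly its limiting normal cone. This rules out complementarity, vanishing, and either-or constraints, but not switching and cardinality constraints. For $q$ complementarity pairs, every scheme with weakly stationary limits has the origin as a limit for at least $2^q$ of the $4^q$ sign patterns of the objective gradient, although only one pattern is Mordukhovich stationary. This minimum is reached only by the patterns of C-stationarity: a scheme that misses one of them admits at least $3\cdot2^{q-1}$ patterns. Both bounds are sharp.

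**Keywords** consistent approximations, optimality functions, epi-convergence, disjunctive constraints, complementarity constraints

**Mathematics Subject Classification** 90C46 · 90C33 · 49J53

## 1 Introduction

Optimality conditions come in several strengths, and the strongest one available is not always one that an algorithm can deliver. The gap is especially visible when the feasible set $C$ is a finite union of closed convex sets. Local minimizers of a smooth function $f$ over $C$ are Mordukhovich stationary, or *M-stationary*: $-\nabla f(x)$ belongs to the limiting normal cone $N_C(x)$; see [7,17]. In computations, however, $C$ is commonly replaced by smooth relaxations or penalties. Polak's theory of consistent approximations [16], in the form given by Royset and Wets [19], tells when near-stationary points of the resulting problems cluster at stationary points of the original one; see also [18]. That theory checks a given approximation against a given optimality function. We ask whether a suitable approximation exists at all.

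For convex $C$ a quadratic penalty suffices, and Attouch's theorem [3] shows that consistency is the rule for convex approximations. For complementarity constraints the record is different. The relaxation of Scholtes [21] yields C-stationarity, which is weaker than M-stationarity. The relaxations in [11,12] yield M-stationarity if exact Karush-Kuhn-Tucker (KKT) points are computed, but Kanzow and Schwartz [13] showed that they guarantee only weak stationarity once the KKT conditions are satisfied approximately. Such analyses concern individual methods and leave room for a better design.

We prove that no design independent of the objective function achieves M-stationarity for complementarity constraints. More generally, Theorem 4.1 identifies the finite unions of closed convex sets for which it can be achieved. They are those that can be written as $C=K_1\cup\dots\cup K_l$, with $K_i$ closed and convex, in such a way that
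$$N_C(x)=\bigcup_{i:\,x\in K_i}N_{K_i}(x)\quad\text{for all }x\in C.$$
Thus, M-stationarity is attainable only when it means no more than stationarity on some convex piece. Theorem 5.1 measures the loss for complementarity constraints. Among schemes whose limits are at least weakly stationary, C-stationarity is the unique best outcome, as counted by the gradient sign patterns admitted at the origin. The approximating programs may couple all variables and introduce any number of new ones.

The closest general lower bounds that we know are as follows. Under epi-convergence, limiting subgradients are limits of subgradients of the approximations [17, Corollary 8.47], [4]. This does not force any other limits. Vichery [23] obtains a larger, homological lower bound under uniform convergence of continuous functions, and Jongen, Rückmann, and Shikhman [10] show that C-stationary points govern the topology of sublevel sets under complementarity constraints. Epi-convergence does not preserve that topology, and indeed some schemes avoid these additional points; our task is to show that others must then appear. Levin, Kileel, and Boumal [15] give obstructions for a single smooth parametrization and the stronger, tangent-cone notion of stationarity. We borrow deformation arguments from critical point theory [1], and the homological argument in §5 is modeled on microlocal Morse theory [14].

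Our results concern the points that pass a first-order stopping test, and hence the guarantees obtainable from that test. They do not say which of these points a particular solver returns. Nor do they cover approximations adapted to the objective, second-order tests [2], tests that require certain constraints to hold exactly [5], or subproblems that retain $C$ itself [9].

Section 2 defines schemes and their limits, and §3 converts consistency into estimates for descent flows. Sections 4 and 5 prove the two theorems. Section 6 treats examples, including conic complementarity constraints.

## 2 Schemes: Definitions and Examples

Let $C\subset\mathbb R^n$ be nonempty and closed, $|\cdot|$ be the Euclidean norm, and $\mathcal C^1$ be the set of continuously differentiable functions on $\mathbb R^n$. The limiting normal cone mapping $N_C$ is obtained by closing the graph of the regular normal cone mapping [17, Chapter 6]. A regular normal to $C$ at $x$ is normal to every convex subset of $C$ containing $x$. For $f\in\mathcal C^1$, the function
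$$\theta(x)=-\operatorname{dist}\big(-\nabla f(x),N_C(x)\big),\quad x\in C,\tag{1}$$
is upper semicontinuous and vanishes at local minimizers, so it is an optimality function in the sense of [19]. Its zeros form the set $M(f)$ of M-stationary points.

We write $z=(x,w)$, where $w$ collects auxiliary variables, and call $x$ the projection of $z$. The approximating problems are
$$\text{minimize } f(x)+\varphi^\nu(z)\ \text{ subject to }\ c_j^\nu(z)\le0\text{ for all }j.\tag{2}$$
An equality is represented by two inequalities.

**Definition 2.1 (scheme)** A scheme for $C$ specifies, for each $\nu\in\mathbb N$, an integer $m^\nu\ge0$, a tolerance $\varepsilon^\nu\in\,]0,1]$, finitely many continuously differentiable functions $c_j^\nu$ on $\mathbb R^n\times\mathbb R^{m^\nu}$, and a continuous function $\varphi^\nu:\mathbb R^n\times\mathbb R^{m^\nu}\to\,]-\infty,\infty]$ that is continuously differentiable where it is finite. We require that $\varepsilon^\nu\to0$ and that

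(i) for every $x\in C$ there are points $z^\nu$, feasible in (2) for large $\nu$, with $x^\nu\to x$ and $\varphi^\nu(z^\nu)\to0$;

(ii) if, along a subsequence, $x^\nu\to x$, $c_j^\nu(z^\nu)\le\varepsilon^\nu$ for all $j$, and $\varphi^\nu(z^\nu)$ is bounded above, then $x\in C$ and $\liminf\varphi^\nu(z^\nu)\ge0$.

These requirements say that, after minimization over $w$, the approximations epi-converge to the indicator function of $C$, and still do so when the constraints are relaxed by the tolerance. None of the data depend on $f$.

**Example 2.1 (relaxations, liftings, and penalties)** Let
$$L=\{x\in\mathbb R^2: x_1\ge0,\ x_2\ge0,\ x_1x_2=0\}.$$
The constraints $x\ge0$, $x_1x_2\le t^\nu$, with $t^\nu\searrow0$ and $\varphi^\nu=0$, define the scheme of [21]. The equations $x_1=\max\{0,w\}^2$, $x_2=\max\{0,-w\}^2$ give a lifting of the kind studied in [22]. Smooth penalties fit the definition with no constraints at all. So does the logarithmic barrier of [19, Example 3.2], when the strictly feasible points are dense in the feasible set.

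**Definition 2.2 (accepted points and limits)** A point $z$ with $\varphi^\nu(z)<\infty$ is accepted for $f\in\mathcal C^1$ at stage $\nu$ if there are $\mu_j\ge0$ such that
$$\Big|\nabla(f+\varphi^\nu)(z)+\sum_j\mu_j\nabla c_j^\nu(z)\Big|\le\varepsilon^\nu,\qquad c_j^\nu(z)\le\varepsilon^\nu,\qquad0\le\mu_jc_j^\nu(z)\le\varepsilon^\nu$$
for all $j$. The set $\Lambda(f)$ consists of all $x$ for which there are, along a subsequence, accepted points $z^\nu$ with $x^\nu\to x$ and $\varphi^\nu(z^\nu)$ bounded above.

Clearly $\Lambda(f)\subset C$, and whether $x\in\Lambda(f)$ depends only on $f$ near $x$. The test is deliberately strict, since a looser one can only produce more limits.

**Definition 2.3 (consistency)** Given $\Gamma:C\rightrightarrows\mathbb R^n$, a scheme is $\Gamma$-consistent if $-\nabla f(x)\in\Gamma(x)$ for all $f\in\mathcal C^1$ and $x\in\Lambda(f)$. When $\Gamma=N_C$, it is M-consistent.

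To relate this to [19], suppose that there are no auxiliary variables, and equip (2) with Polak's optimality function $\theta^\nu$. Inserting normalized multipliers in [19, formula (4)] gives $\theta^\nu\ge-2\varepsilon^\nu$ at accepted points. By [19, Theorem 3.3], if these approximations are weakly consistent with the optimality function (1) for every $f$, then the scheme is M-consistent. Our negative results therefore apply to consistent approximations in Polak's sense.

## 3 Approximations and Descent Flows

We fix a scheme and first replace each of its programs by a single finite function.

**Lemma 3.1 (reduction to a penalty)** *There are continuously differentiable functions $P^\nu:\mathbb R^n\times\mathbb R^{m^\nu}\to\mathbb R$ with the following properties.*

*(i) For every $x\in C$ there are $z^\nu$ with $x^\nu\to x$ and $P^\nu(z^\nu)\to0$.*

*(ii) Given $\rho,\delta>0$, for all large $\nu$, every $z$ with $|x|\le\rho$ and $P^\nu(z)\le\rho$ satisfies*
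$$\operatorname{dist}(x,C)<\delta,\qquad-\delta<\varphi^\nu(z)\le P^\nu(z),$$
*and is accepted for every $f$ with $|\nabla(f+P^\nu)(z)|\le\varepsilon^\nu$.*

**Proof.** Let $\tau^\nu:\,]-\infty,\infty]\to[-2\nu,2\nu]$ be nondecreasing, smooth on $\mathbb R$, the identity on $[-\nu,\nu]$, and constant on $[3\nu,\infty]$. Let
$$\beta^\nu(t)=\frac{\varepsilon^\nu}{2}\log\big(1+\kappa^\nu\max\{0,t\}^2\big),$$
with $\kappa^\nu$ so large that $\beta^\nu(\varepsilon^\nu)\ge3\nu$. Then $(\beta^\nu)'\ge0$ and $0\le t(\beta^\nu)'(t)\le\varepsilon^\nu$. The function
$$P^\nu=\tau^\nu\circ\varphi^\nu+\sum_j\beta^\nu\circ c_j^\nu$$
is continuously differentiable, and (i) follows from Definition 2.1(i).

If $P^\nu(z)\le\rho<\nu$, then $c_j^\nu(z)<\varepsilon^\nu$ for all $j$ and $\varphi^\nu(z)\le\rho$. For large $\nu$ and $|x|\le\rho$, Definition 2.1(ii) and compactness now give $\operatorname{dist}(x,C)<\delta$ and $\varphi^\nu(z)>-\min\{\delta,1\}$. Hence $\tau^\nu\circ\varphi^\nu=\varphi^\nu$ near $z$. The remaining assertions follow with $\mu_j=(\beta^\nu)'(c_j^\nu(z))$. □

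In particular, $P^\nu>-\delta$ wherever $|x|\le\rho$, for large $\nu$. For $g\in\mathcal C^1$, set
$$\Phi^\nu(z)=g(x)+P^\nu(z),\qquad\|\nabla\Phi^\nu\|_\nu=|\nabla_x\Phi^\nu|+(\varepsilon^\nu)^{-2}|\nabla_w\Phi^\nu|.$$
This norm dominates the Euclidean one.

**Lemma 3.2 (descent flow)** *For every $g\in\mathcal C^1$ and $\nu$, there is a smooth flow on $\mathbb R^n\times\mathbb R^{m^\nu}$ along which $|\dot x|\le1$, $\Phi^\nu$ is nonincreasing, and*
$$\frac{d}{dt}\Phi^\nu\le-\frac12\|\nabla\Phi^\nu\|_\nu\quad\text{wherever }\|\nabla\Phi^\nu\|_\nu\ge\varepsilon^\nu.$$

**Proof.** The minimum of $\langle\nabla\Phi^\nu(z),b\rangle$ over $B=\{(u,v):|u|\le1,\ |v|\le(\varepsilon^\nu)^{-2}\}$ is $-\|\nabla\Phi^\nu(z)\|_\nu$. At a point where this norm is at least $\varepsilon^\nu$, a minimizer $b$ satisfies $\langle\nabla\Phi^\nu,b\rangle<-\frac12\|\nabla\Phi^\nu\|_\nu$ on a neighborhood. On the open set of remaining points take $b=0$. A smooth partition of unity combines these vectors into a field with values in $B$. Being bounded, it generates a flow for all times. □

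We call this *the flow for $g$*.

**Proposition 3.1 (rates of descent)** *Let $g\in\mathcal C^1$, $Q\subset\mathbb R^n$ be compact, and $\rho\in\mathbb R$. For all large $\nu$, the following hold on $\{z:x\in Q,\ \Phi^\nu(z)\le\rho\}$.*

*(i) If $Q\cap\Lambda(g)=\emptyset$, then $d\Phi^\nu/dt\le-\varepsilon^\nu/2$.*

*(ii) If the scheme is $\Gamma$-consistent and $\operatorname{dist}(-\nabla g(x),\Gamma(x))>\sigma>0$ on $Q\cap C$, then $d\Phi^\nu/dt\le-\sigma/2$.*

**Proof.** On the indicated set, $P^\nu$ is bounded above independently of $\nu$. Points of that set with $\|\nabla\Phi^\nu\|_\nu<\varepsilon^\nu$ are accepted for $g$ when $\nu$ is large. If they existed for infinitely many $\nu$, then $Q$ would meet $\Lambda(g)$. This proves (i).

For (ii), it suffices to show that $\|\nabla\Phi^\nu\|_\nu\ge\sigma$ on the set for large $\nu$. Otherwise, along a subsequence, there are $z^\nu$ with $\|\nabla\Phi^\nu(z^\nu)\|_\nu<\sigma$, $P^\nu(z^\nu)$ bounded above, and $x^\nu\to\bar x\in Q\cap C$. Moving the points slightly, we arrange that $x^\nu\ne\bar x$. After passing to a further subsequence,
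$$p^\nu:=\nabla_xP^\nu(z^\nu)\to p,\qquad|\nabla g(\bar x)+p|\le\sigma,$$
and the closed balls with centers $x^\nu$ and radii $r^\nu=|x^\nu-\bar x|/2$ are disjoint. Let $\chi$ be smooth, supported in the unit ball, and equal to one near the origin. Summing over the subsequence, define
$$f(x)=-\langle p,x\rangle-\sum_\nu\langle p^\nu-p,x-x^\nu\rangle\,\chi\big((x-x^\nu)/r^\nu\big).$$
The terms have disjoint supports and tend to zero uniformly together with their gradients. Thus $f\in\mathcal C^1$, $\nabla f(x^\nu)=-p^\nu$, and $\nabla f(\bar x)=-p$. Since
$$|\nabla(f+P^\nu)(z^\nu)|=|\nabla_wP^\nu(z^\nu)|\le\sigma(\varepsilon^\nu)^2,$$
the points $z^\nu$ are eventually accepted for $f$. Hence $\bar x\in\Lambda(f)$ and $p\in\Gamma(\bar x)$, contradicting the assumption on $\sigma$. □

## 4 M-Consistency

In this section, $C=\bigcup_{i\in I}C_i$, where $I$ is finite and the $C_i$ are nonempty, closed, and convex.

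### 4.1 Quadratic Objectives and Leaves

Let $\mathcal Q$ be the set of functions $g(x)=\frac12\langle x-a,H(x-a)\rangle$, with $H$ symmetric positive definite, equipped with the topology of the parameters $(a,H)$. The minimizer of $g\in\mathcal Q$ over a nonempty closed convex set is unique and depends continuously on $g$.

**Lemma 4.1 (generic quadratics)** *There is a dense set $\mathcal Q_0\subset\mathcal Q$ such that, for $g\in\mathcal Q_0$, the set $M(g)$ is finite and consists of strict local minimizers of $g$ over $C$.*

**Proof.** Let $y_i(g)$ minimize $g$ over $C_i$. The sets $E_{ij}=\{g:y_i(g)\in C_j\}$ are closed, so their boundaries are nowhere dense. Let $\mathcal Q_0$ be the complement of the union of these boundaries.

Take $g\in\mathcal Q_0$ and $\bar x\in M(g)$. There are $x^k\to\bar x$ and regular normals $p^k$ to $C$ at $x^k$ with $p^k\to-\nabla g(\bar x)$. Let $g^k\in\mathcal Q$ have the same Hessian as $g$ and satisfy $\nabla g^k(x^k)=-p^k$. Then $g^k\to g$, and $x^k=y_j(g^k)$ whenever $x^k\in C_j$. We may assume that all $x^k$ lie in one set $C_i$, so $\bar x=y_i(g)$.

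If $\bar x\in C_j$, then $g$ belongs to $E_{ij}$ and hence to its interior. Consequently, $x^k\in C_j$ for large $k$, and $\bar x=y_j(g)$ in the limit. Thus $\bar x$ is the unique minimizer over every piece containing it. Both conclusions follow. □

**Definition 4.1 (leaf)** A leaf of $C$ is a nonempty closed convex set $K\subset C$ such that $N_K(x)\subset N_C(x)$ for all $x\in K$.

**Proposition 4.1 (properties of leaves)** *Every leaf is a maximal convex subset of $C$, and there are at most $|I|$ leaves.*

**Proof.** We claim that if $K$ is a leaf and a convex set $D\subset C$ contains a nonempty relatively open subset of $K$, then $D\subset K$. Suppose that $d\in D\setminus K$, and let $A$ be the affine hull of $K$. Choose $y$ in the relative interior of $K$ such that $D$ contains a neighborhood of $y$ in $A$. Let $y'$ be the last point of the segment $[y,d]$ in $K$.

If $d\notin A$, then $y'=y$, and some $p$ orthogonal to $A$ has $\langle p,d-y'\rangle>0$. If $d\in A$, then $y'$ is on the relative boundary of $K$. A proper supporting hyperplane gives $p\in N_K(y')$ with $\langle p,y-y'\rangle<0$, so again $\langle p,d-y'\rangle>0$. In both cases $p\in N_K(y')$ and, by convexity, $D$ contains a neighborhood of $y'$ in $A$.

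The function $\frac12|x-y'-p|^2$ attains its minimum over $K$ at $y'$ and has negative derivative there in the direction of $d$. For a sufficiently close $g\in\mathcal Q_0$, the minimizer over $K$ therefore lies in $D$, and $g$ decreases from it toward $d$. This point is not a local minimizer over $C$, yet it belongs to $M(g)$ because $K$ is a leaf. Lemma 4.1 is contradicted and the claim follows.

Maximality is immediate from the claim. Since the closed sets $C_i$ cover a leaf $K$, one of them contains a nonempty relatively open subset of $K$, and then $C_i\subset K$. If another leaf $K'$ leads to the same index, the claim gives $K\subset K'$ and $K'\subset K$. □

### 4.2 Characterization

The main step extracts leaves from a scheme. The idea is that a connected part of the approximations must have a convex limit. Otherwise, some quadratic objective would have a mountain pass, for which Lemma 4.1 leaves no room.

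**Proposition 4.2 (existence of leaves)** *If $C$ has an M-consistent scheme, then every $\bar x\in C$ belongs to a leaf.*

**Proof.** *Construction.* Take $\bar z^\nu$ for $\bar x$ as in Lemma 3.1(i). For an integer $k>|\bar x|$ and large $\nu$, let $Z_k^\nu$ be the path component of $\bar z^\nu$ in $\{z:P^\nu(z)<k,\ |x|<k\}$. By [17, Theorem 4.18] and a diagonal argument, we may pass to a subsequence along which the projections of $Z_k^\nu$ set-converge, for each $k$, to a set $K_k$. These sets increase with $k$ and, by Lemma 3.1(ii), lie in $C$. Let $K$ be the closure of their union; it contains $\bar x$. We will use the following observation.

(∗) If paths start in $Z_k^\nu$, and $|x|$ and $P^\nu$ are bounded above on them independently of $\nu$, then they lie in $Z_{k'}^\nu$ for some fixed $k'$. Hence all cluster points of their projections belong to $K$.

*Lowering of paths.* Fix distinct $y_0,y_1\in K_k$, points $z_0^\nu,z_1^\nu\in Z_k^\nu$ whose projections converge to them, and $g\in\mathcal Q_0$. Call a level $c$ *passable* if, for all large $\nu$, there is a path from $z_0^\nu$ to $z_1^\nu$ on which $g\le c$, with $P^\nu$ bounded above on these paths independently of $\nu$. All high levels are passable. We claim that the infimum $c^*$ of the passable levels equals $c_0=\max\{g(y_0),g(y_1)\}$.

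Clearly $c^*\ge c_0$. Suppose that $c^*>c_0$. By Lemma 4.1, there are $r>0$ and $\delta_0\in\,]0,c^*-c_0[$ such that the closed ball of radius $2r$ around any $v\in M(g)$ has the following properties.

- If $g(v)\ne c^*$, then $|g-c^*|>\delta_0$ on the ball.
- If $g(v)=c^*$, then the ball contains neither $y_0$ nor $y_1$, and $g>c^*+\delta_0$ at the points of $C$ on its boundary.

Let
$$Q=\{x:\operatorname{dist}(x,M(g))\ge r,\ \operatorname{dist}(x,\{g\le c^*+\delta_0\})\le r\}.$$
Since $Q$ is compact and $N_C$ has closed graph, there is $\sigma>0$ with $\operatorname{dist}(-\nabla g(x),N_C(x))>\sigma$ on $Q\cap C$. Put $\delta=\min\{\delta_0/3,\sigma r/8\}$, and take paths for the passable level $c^*+\delta$, with $P^\nu\le E$ on them and $E\ge1$.

By Lemma 3.1(ii), the projections of these paths approach $C$ uniformly. For large $\nu$, they miss the boundaries of the balls of the second kind, and hence those balls. Every point of the paths with $g\ge c^*-\delta_0$ therefore projects to a point more than $2r$ away from $M(g)$.

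Set $\lambda=E/\delta$ and apply the flow for $\lambda g$ during the time $r$. Initially, $\Phi^\nu=\lambda g+P^\nu\le\lambda(c^*+2\delta)$. If a point starts with $g\ge c^*-\delta_0$, its projection stays in $Q$. Because $N_C(x)$ is a cone, Proposition 3.1(ii) applies with $\lambda\sigma$ in place of $\sigma$, and $\Phi^\nu$ drops by at least $\lambda\sigma r/2\ge4\lambda\delta$. At every other point of the path, including the endpoints for large $\nu$, we have $\Phi^\nu\le\lambda(c^*-2\delta)$ from the start.

The transported path, together with the trajectories of its endpoints, thus joins $z_0^\nu$ to $z_1^\nu$ within $\{\Phi^\nu\le\lambda(c^*-2\delta)\}$. On this new path, $x$ is bounded independently of $\nu$, and $-\lambda\delta\le-1\le P^\nu\le\Phi^\nu$ for large $\nu$. It follows that $c^*-\delta$ is passable, a contradiction.

*Convexity.* Let $\eta>0$. A thin ellipsoid, perturbed if necessary, provides $g\in\mathcal Q_0$ and $c>\max\{g(y_0),g(y_1)\}$ such that $\{g\le c\}$ lies within distance $\eta$ of $[y_0,y_1]$. The level $c$ is passable. The projections of the corresponding paths cross the hyperplane that bisects the segment orthogonally, at points within $\eta$ of its midpoint. By (∗), the midpoint is within $\eta$ of $K$. As $\eta$, $k$, $y_0$, and $y_1$ are arbitrary and $K$ is closed, $K$ is convex.

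*Normal cones.* Suppose that $y\in K$ and $p\in N_K(y)\setminus N_C(y)$. There are $r,\sigma>0$ such that $\operatorname{dist}(p,N_C(x))>\sigma$ for $x\in C$ with $|x-y|\le2r$. The function $g(x)=\langle p,y-x\rangle$ is nonnegative on $K$. Choose $k$ and $y'\in K_k$ with $|y'-y|<r$ and $g(y')<\sigma r/8$, and put $\lambda=8k/(\sigma r)$.

Start the flow for $\lambda g$ at points of $Z_k^\nu$ whose projections converge to $y'$. For large $\nu$, the initial value of $\Phi^\nu$ is below $2k$. By Proposition 3.1(ii), the value at time $r$ is below $2k-\lambda\sigma r/2=-2k$. However, (∗) and Lemma 3.1(ii) show that the lower limits of both $g$ and $P^\nu$ at the terminal points are nonnegative. This contradiction proves that $K$ is a leaf. □

**Theorem 4.1 (existence of M-consistent schemes)** *A nonempty finite union $C$ of closed convex subsets of $\mathbb R^n$ has an M-consistent scheme if and only if there are closed convex sets $K_1,\dots,K_l$ such that*
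$$C=\bigcup_{i=1}^lK_i\qquad\text{and}\qquad N_C(x)=\bigcup_{i:\,x\in K_i}N_{K_i}(x)\ \text{ for all }x\in C.\tag{3}$$

**Proof.** If there is such a scheme, Propositions 4.1 and 4.2 show that the leaves form a finite cover $K_1,\dots,K_l$ of $C$. Their normal cones lie in those of $C$. Conversely, every regular normal to $C$ is normal to some $K_i$ at the same point. The union of the graphs of the $N_{K_i}$ is closed, so it contains the graph of $N_C$.

Now assume (3), with all $K_i$ nonempty. Take one auxiliary variable, no constraints, and
$$\varphi^\nu(x,w)=\nu\operatorname{dist}(x,K_i)^2+\tan^2(\pi w)\quad\text{if }|w-i|<\tfrac12,\ \ i=1,\dots,l,\tag{4}$$
with $\varphi^\nu=\infty$ elsewhere. For any tolerances tending to zero, this is a scheme. If accepted points have projections $x^\nu\to x$, and $y^\nu$ is the nearest point to $x^\nu$ in the selected set $K_i$, then $2\nu(x^\nu-y^\nu)\to-\nabla f(x)$. Hence $y^\nu\to x$. Since $2\nu(x^\nu-y^\nu)\in N_C(y^\nu)$, we obtain $x\in M(f)$. □

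## 5 Complementarity Constraints

We turn to $C=L^q\subset\mathbb R^n$, with $n=2q$, and refer to the index sets $\{2i-1,2i\}$ as *pairs*. Weak stationarity [20] is the condition $-\nabla f(x)\in W(x)$, where
$$W(x)=\{p:p_j=0\text{ whenever }x_j>0\}.$$
It imposes nothing at the origin. We show that a $W$-consistent scheme is nevertheless severely restricted there.

**Definition 5.1 (patterns)** A pattern is a set $J\subset\{1,\dots,n\}$. A function $f\in\mathcal C^1$ has pattern $J$ if $\partial_jf(0)<0$ for $j\in J$ and $\partial_jf(0)>0$ for $j\notin J$. A scheme admits $J$ if $0\in\Lambda(f)$ for every $f$ with pattern $J$. A C-pattern is a union of pairs, possibly empty, and an A-pattern is one that contains no pair.

Since $N_L(0)=\{p\le0\}\cup\{p_1p_2=0\}$, the origin is M-stationary only for the empty pattern. It is C-stationary [20] for the $2^q$ C-patterns and A-stationary [6] for the $3^q$ A-patterns.

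Fix a $W$-consistent scheme, and let $s(x)=\sum_jx_j$. For $0<\eta<1/(n+1)$, let $X_\eta^\nu(J)$ be the set of $z$ satisfying
$$P^\nu(z)<\eta,\qquad|x|<12,\qquad x_j>-\eta\ \text{ for all }j,\qquad x_j<\eta\ \text{ for }j\notin J,$$
and $\min\{x_a,x_b\}<\eta$ for each pair $\{a,b\}$. Let
$$Y_\eta^\nu(J)=\{z\in X_\eta^\nu(J):s(x)>1-\eta\},\qquad H_\eta^\nu(J)=H_*\big(X_\eta^\nu(J),Y_\eta^\nu(J)\big),$$
where $H_*$ is singular homology, summed over all degrees. Both sets are open and increase with $\eta$.

**Definition 5.2 (essential pattern)** A pattern $J$ is null if, for every $\eta$, there is $\delta\in\,]0,\eta[$ such that inclusion induces the zero map $H_\delta^\nu(J)\to H_\eta^\nu(J)$ for all large $\nu$. Otherwise, it is essential.

The empty pattern is essential. Indeed, $Y_\eta^\nu(\emptyset)$ is empty, while $X_\delta^\nu(\emptyset)$ contains a point for large $\nu$ by Lemma 3.1(i), and the class of that point is nonzero.

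**Proposition 5.1 (essential patterns are admitted)** *A $W$-consistent scheme admits every essential pattern.*

**Proof.** Let $f$ have pattern $J$, with $f(0)=0$ and $0\notin\Lambda(f)$. We show that $J$ is null. Given $\eta$, choose
$$0<\lambda\le\min_j|\partial_jf(0)|\quad\text{with }(12n+2)\lambda\le\eta,\qquad\delta=\frac{\lambda\eta}{4(n+2)},$$
and put
$$u(x)=\sum_{j\notin J}x_j,\qquad\ell(x)=u(x)-\lambda s(x).$$
The partial derivatives of $\ell$ have the same signs as those of $f$ at the origin, and absolute values at least $\lambda$.

Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $]-\infty,-2]$ and zero on $[-1,\infty[$. For $\kappa>0$, set $\chi(x)=\zeta(\kappa\log|x|)$, $\chi(0)=1$, and $g=\chi f+(1-\chi)\ell$. The support of $\chi$ shrinks to the origin as $\kappa\searrow0$, $|x||\nabla\chi(x)|=O(\kappa)$, and $|f-\ell|=O(|x|)$ near the origin. Hence $g-\ell$ and the distance from $\nabla g$ to the segment $[\nabla f(0),\nabla\ell]$ tend uniformly to zero. Fix $\kappa$ such that
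$$|g-\ell|\le\delta\quad\text{and}\quad|\partial_jg|>\lambda/2\ \text{ for all }j,\ \text{ everywhere}.$$
Then $\operatorname{dist}(-\nabla g(x),W(x))>\lambda/2$ on $C\setminus\{0\}$. Since $g=f$ near the origin, $\Lambda(g)=\emptyset$.

Consider the flow for $g$, and let $\Omega^\nu=\{z:|x|<12,\ \Phi^\nu(z)\le\lambda\}$. For large $\nu$, Proposition 3.1 shows that $\Phi^\nu$ decreases on $\Omega^\nu$ at a rate of at least $\varepsilon^\nu/2$, and at least $\lambda/4$ where $|x|\ge1$. By Lemma 3.1(ii), we may also assume that $\operatorname{dist}(x,C)<\delta$ on $\Omega^\nu$ and $P^\nu>-\delta$ wherever $|x|\le12$. Set $\alpha=-\lambda(1-\eta/2)$. We verify three facts.

(a) *$\Omega^\nu\subset X_\eta^\nu(J)$, and its points with $\Phi^\nu\le\alpha$ lie in $Y_\eta^\nu(J)$.* On $\Omega^\nu$,
$$P^\nu+u\le\Phi^\nu+\lambda s+\delta\le(12n+1)\lambda+\delta.$$
Each of the terms $P^\nu$ and $x_j$, $j\notin J$, exceeds $-\delta$. Each is therefore at most $(12n+1)\lambda+(n+1)\delta<\eta$. The other defining inequalities follow from $\operatorname{dist}(x,C)<\delta$. If also $\Phi^\nu\le\alpha$, then
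$$\lambda s\ge P^\nu+u-\delta-\alpha\ge-(n+2)\delta-\alpha>\lambda(1-\eta).$$

(b) *$X_\delta^\nu(J)\subset\Omega^\nu$, and $\Phi^\nu\le\alpha$ on $Y_\delta^\nu(J)$.* On $X_\delta^\nu(J)$ we have $s>-n\delta$ and
$$|\Phi^\nu+\lambda s|\le(n+2)\delta=\lambda\eta/4.\tag{5}$$
Both assertions follow, the second because $\delta\le\eta/4$.

(c) *A trajectory starting in $X_\delta^\nu(J)$ with $\Phi^\nu>\alpha$ reaches the level $\alpha$ without leaving $\Omega^\nu$.* At the start, (5) gives $s<1$, so $|x|\le s+2n\delta<2$. Until it reaches $\alpha$, the function $\Phi^\nu$ drops by at most $2\lambda$. The time spent with $1\le|x|<12$ is therefore at most $8$, and $|x|\le10$ throughout. The rate $\varepsilon^\nu/2$ ensures that the level is reached.

For $z\in X_\delta^\nu(J)$, let $T(z)$ be the first time at which $\Phi^\nu\le\alpha$. The function $T$ is continuous, because the level $\alpha$ is crossed with negative derivative. Following the flow for the time $tT(z)$, $t\in[0,1]$, gives a homotopy in $X_\eta^\nu(J)$ that fixes $Y_\delta^\nu(J)$ and ends in $Y_\eta^\nu(J)$. Thus $H_\delta^\nu(J)\to H_\eta^\nu(J)$ is zero. □

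**Proposition 5.2 (propagation of essential patterns)** *Let the scheme be $W$-consistent and $\{a,b\}$ be a pair.*

*(i) If $J$ is disjoint from $\{a,b\}$, then the number of essential patterns among $J$, $J\cup\{a\}$, $J\cup\{b\}$, and $J\cup\{a,b\}$ is not one.*

*(ii) If $\{a,b\}$ is null, then both $\{a\}$ and $\{b\}$ are essential.*

**Proof.** The union of $X_\eta^\nu(J\cup\{a\})$ and $X_\eta^\nu(J\cup\{b\})$ is $X_\eta^\nu(J\cup\{a,b\})$, and their intersection is $X_\eta^\nu(J)$. The same holds for the sets $Y_\eta^\nu$. The relative Mayer-Vietoris sequence [8, §2.2],
$$\cdots\to H_\eta^\nu(J)\to H_\eta^\nu(J\cup\{a\})\oplus H_\eta^\nu(J\cup\{b\})\to H_\eta^\nu(J\cup\{a,b\})\to H_\eta^\nu(J)\to\cdots,\tag{6}$$
is therefore exact and commutes with increases in $\eta$.

If both neighbors of a term in (6) have the property in Definition 5.2, then so does that term. To see this, given $\eta$, choose $\delta$ for the preceding term and then, given $\delta$, choose $\delta'$ for the following term. A class at level $\delta'$ has zero image in the following term at level $\delta$. By exactness it comes, at that level, from the preceding term, and so vanishes at level $\eta$. A direct sum has the property exactly when both summands do. Hence three null patterns force the fourth to be null, which is (i).

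For (ii), we first show that, for every admissible $\gamma$ and large $\nu$, a path in $X_\gamma^\nu(\{a\})$ joins $Y_\gamma^\nu(\{a\})$ to $X_\gamma^\nu(\emptyset)$. Let $\lambda=\gamma/3$ and $g(x)=\lambda x_a+\sum_{j\ne a}x_j$. Then $\Lambda(g)\subset\{0\}$. Start the flow for $g$ at the points given by Lemma 3.1(i) for the $a$th unit vector. They eventually lie in $Y_\gamma^\nu(\{a\})$ and satisfy $\Phi^\nu\le2\lambda$. As long as $|x|\le12$, Lemma 3.1(ii) bounds $P^\nu$ and all $x_j$ below by $-o(1)$ as $\nu\to\infty$. Consequently,
$$P^\nu\le2\lambda+o(1),\qquad x_j\le2\lambda+o(1)\ \ (j\ne a),\qquad x_a\le2+o(1).$$
For large $\nu$, the trajectory thus never reaches $|x|=12$ and stays in $X_\gamma^\nu(\{a\})$, with $\Phi^\nu$ bounded below. By Proposition 3.1(i), it cannot remain in $\{x_a\ge\gamma\}$. It therefore enters $X_\gamma^\nu(\emptyset)$.

Suppose now that $\{a,b\}$ and $\{b\}$ are both null. Given $\eta$, choose $\delta$ for $\{a,b\}$ as in Definition 5.2 and, given $\delta$, choose $\gamma$ for $\{b\}$. Let $z\in X_\gamma^\nu(\emptyset)$ be the endpoint of the path just constructed. Its class vanishes in $H_\delta^\nu(\{a\})$ because of the path, and in $H_\delta^\nu(\{b\})$ by the choice of $\gamma$. By (6), its class in $H_\delta^\nu(\emptyset)$ comes from $H_\delta^\nu(\{a,b\})$ and hence vanishes in $H_\eta^\nu(\emptyset)$. This is impossible since $Y_\eta^\nu(\emptyset)$ is empty. Thus $\{b\}$ is essential, and by symmetry so is $\{a\}$. □

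**Theorem 5.1 (optimality of C-stationarity)** *Every $W$-consistent scheme for $L^q$ admits all $2^q$ C-patterns or admits at least $3\cdot2^{q-1}$ patterns. For $q=1$, it admits all C-patterns or all A-patterns.*

*Moreover, one $W$-consistent scheme admits exactly the C-patterns, and another admits exactly $3\cdot2^{q-1}$ patterns while omitting some C-pattern.*

**Proof.** Identify a pattern with the list of its intersections with the $q$ pairs. The essential patterns then form a nonempty subset $S$ of a product of $q$ four-element sets. By Proposition 5.2(i), no axis-parallel line meets $S$ in exactly one point.

Any nonempty set with this property has at least $2^q$ elements, by the usual argument for the minimum distance of a product code. Indeed, at least two of the slices obtained by fixing the first coordinate are nonempty, each slice inherits the property, and induction applies.

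If, for some coordinate, three slices of $S$ are nonempty, then $|S|\ge3\cdot2^{q-1}$. Otherwise, since $\emptyset\in S$, Proposition 5.2(ii) forces every pair $\{a,b\}$ to be essential, and the two nonempty slices for that coordinate correspond to $\emptyset$ and $\{a,b\}$. Hence $S$ consists of C-patterns, and contains all of them because $|S|\ge2^q$. Proposition 5.1 gives the first assertion. Combined with Proposition 5.2(ii), it also gives the assertion for $q=1$.

For sharpness, write $t_+=\max\{0,t\}$ and consider
$$\omega(x_1,x_2)=(-x_1)_+^2+(-x_2)_+^2+(x_1)_+^2(x_2)_+^2,\qquad\varphi^\nu(x)=\nu\sum_{i=1}^q\omega(x_{2i-1},x_{2i}).$$
This defines a scheme without constraints, and $\nabla\varphi^\nu(x^\nu)\to-\nabla f(x)$ along accepted points converging to $x$. When $x_1>0$, we have $|\partial_1\omega|\le|x_2/x_1|\,|\partial_2\omega|$, and symmetrically when $x_2>0$. The scheme is therefore $W$-consistent. Since $\partial_1\omega\,\partial_2\omega\ge0$ everywhere, it can admit only C-patterns. By the first assertion, it admits them all.

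Finally, replace the term for the first pair by (4), with $K_1$ and $K_2$ the two rays of $L$. At a limit, $-(\partial_1f,\partial_2f)$ is normal to a ray containing $(x_1,x_2)$. The scheme remains $W$-consistent, and no admitted pattern contains the first pair. There remain three choices for that pair and two for each other pair. By the first assertion, all $3\cdot2^{q-1}$ of them are admitted. □

For a single pair, the empty pattern is the only one that is both a C-pattern and an A-pattern. Each of the other patterns can thus be avoided by some scheme, but no scheme that is $W$-consistent avoids them all.

## 6 Applications and Further Examples

Condition (3) is easy to test because leaves are maximal convex subsets.

**Example 6.1 (switching and cardinality constraints)** Let $C$ be a finite union of subspaces $K_i$, none contained in another. The points of $K_i$ that lie in no other subspace are dense in $K_i$, and at these points $N_C=K_i^\perp$. Thus every $K_i$ is a leaf. The sets $\{x_1x_2=0\}$ and $\{x: x\text{ has at most }k\text{ nonzero entries}\}$ therefore have M-consistent schemes.

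**Example 6.2 (complementarity and vanishing constraints)** The only maximal convex subset of $L$ containing $(1,0)$ is the ray through that point. Its normal $(-1,1)$ at the origin is not in $N_L(0)$. Hence $L$ has no M-consistent scheme. The same argument applies to the product of $L^q$ with any subspace.

For the vanishing constraint set $C=\{x_2\ge0,\ x_1x_2\le0\}$, the only maximal convex subset containing $(-1,1)$ is the quadrant $\{x_1\le0,\ x_2\ge0\}$. It has the normal $(1,-1)$ at the origin, whereas $N_C(0)$ lies in the coordinate axes. Again, there is no M-consistent scheme.

**Example 6.3 (either-or constraints and epigraphs)** Suppose that $C$ satisfies (3) and is the closure of its interior, which is connected. Some $K_i$ has interior points. Each boundary point of $K_i$ carries a nonzero normal and so cannot be interior to $C$. By connectedness, $C=K_i$. Consequently, neither $\{\min\{x_1,x_2\}\le0\}$ nor the epigraph of a nonconvex continuous piecewise affine function on $\mathbb R^d$ has an M-consistent scheme.

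The obstruction is local and survives changes of coordinates.

**Corollary 6.1 (curved feasible sets)** *Let $C\subset\mathbb R^n$ be closed, and let $D\subset\mathbb R^n$ be a finite union of closed convex cones that has no representation (3). Suppose that a continuously differentiable diffeomorphism $\Psi$ maps an open ball $B$ centered at the origin onto an open set $O$, with $\Psi(D\cap B)=C\cap O$. Then $C$ has no M-consistent scheme.*

**Proof.** A radial diffeomorphism from $\mathbb R^n$ onto $B$ maps $D$ onto $D\cap B$, so we may take $B=\mathbb R^n$. Given an M-consistent scheme for $C$, compose its functions with $(x,w)\mapsto(\Psi(x),w)$ and use the tolerances $(\varepsilon^\nu)^2$. The result is a scheme for $D$.

Suppose that $\bar x$ is a limit of this scheme for $\tilde f$, with accepted points $(x^\nu,w^\nu)$. Choose $f\in\mathcal C^1$ with $f\circ\Psi=\tilde f$ near $\bar x$. The change of variables multiplies the gradient residual by a bounded factor, so $(\Psi(x^\nu),w^\nu)$ is eventually accepted for $f$ in the original scheme. Thus $\Psi(\bar x)$ is M-stationary for $f$ on $C$. Limiting normal cones transform by the transposed Jacobian under diffeomorphisms [17, Exercise 6.7], so $\bar x$ is M-stationary for $\tilde f$ on $D$. The new scheme is M-consistent, contrary to Theorem 4.1. □

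**Example 6.4 (conic complementarity and variational inequalities)** Let $K\subset\mathbb R^d$ be closed and convex and agree with $\{h\le0\}$ near a boundary point $\bar u$, where $h$ is twice continuously differentiable and $\nabla h(\bar u)\ne0$. Near $(\bar u,0)$, the graph of $N_K$ is
$$\{(u,\mu\nabla h(u)):(-h(u),\mu)\in L\}.$$
Use $-h$ as one coordinate for $u$, and express the second component in a frame whose first vector is $\nabla h(u)$. The graph becomes $L\times\mathbb R^{d-1}\times\{0\}$ locally, so it has no M-consistent scheme. This covers second-order cone complementarity, by taking a nonzero boundary point, and semidefinite complementarity, by taking a positive semidefinite matrix of corank one.

## 7 Conclusions

For a finite union of closed convex sets, objective-independent smooth approximations with positive first-order tolerances can guarantee M-stationarity exactly when it reduces to stationarity on convex pieces. The losses observed for inexact relaxations of complementarity constraints are thus forced by the feasible set. Among schemes with weakly stationary limits, those that deliver C-stationarity already admit the fewest sign patterns at the origin. Two questions remain open: a characterization of M-consistency for general closed sets, and a description of all inclusion-minimal families of admitted patterns for two or more pairs.

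## References

1. Ambrosetti, A., Rabinowitz, P.H.: Dual variational methods in critical point theory and applications. J. Functional Analysis **14**, 349–381 (1973)
2. Andreani, R., Secchin, L.D., Silva, P.J.S.: Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints. SIAM J. Optimization **28**, 2574–2600 (2018)
3. Attouch, H.: Variational Convergence for Functions and Operators. Pitman (1984)
4. Burke, J.V., Hoheisel, T.: Epi-convergent smoothing with applications to convex composite functions. SIAM J. Optimization **23**, 1457–1479 (2013)
5. Dussault, J.-P., Haddou, M., Kadrani, A., Migot, T.: On approximate stationary points of the regularized mathematical program with complementarity constraints. J. Optimization Theory and Applications **186**, 504–522 (2020)
6. Flegel, M.L., Kanzow, C.: Abadie-type constraint qualification for mathematical programs with equilibrium constraints. J. Optimization Theory and Applications **124**, 595–614 (2005)
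7. Flegel, M.L., Kanzow, C., Outrata, J.V.: Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints. Set-Valued Analysis **15**, 139–162 (2007)
8. Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)
9. Jia, X., Kanzow, C., Mehlitz, P., Wachsmuth, G.: An augmented Lagrangian method for optimization problems with structured geometric constraints. Mathematical Programming **199**, 1365–1415 (2023)
10. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: MPCC: critical point theory. SIAM J. Optimization **20**, 473–484 (2009)
11. Kadrani, A., Dussault, J.-P., Benchakroun, A.: A new regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optimization **20**, 78–103 (2009)
12. Kanzow, C., Schwartz, A.: A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. SIAM J. Optimization **23**, 770–798 (2013)
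13. Kanzow, C., Schwartz, A.: The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Mathematics of Operations Research **40**, 253–275 (2015)
14. Kashiwara, M., Schapira, P.: Sheaves on Manifolds. Springer (1990)
15. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. Mathematical Programming **209**, 63–111 (2025)
16. Polak, E.: Optimization. Algorithms and Consistent Approximations. Springer (1997)
17. Rockafellar, R.T., Wets, R.J-B: Variational Analysis. Springer (1998)
18. Royset, J.O.: Consistent approximations in composite optimization. Mathematical Programming **201**, 339–372 (2023)
19. Royset, J.O., Wets, R.J-B: Optimality functions and lopsided convergence. J. Optimization Theory and Applications **169**, 965–983 (2016)
20. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Mathematics of Operations Research **25**, 1–22 (2000)
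21. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optimization **11**, 918–936 (2001)
22. Stein, O.: Lifting mathematical programs with complementarity constraints. Mathematical Programming **131**, 71–94 (2012)
23. Vichery, N.: Homological differential calculus. arXiv:1310.4845 (2013)
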